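# Iterate averaging for temporal-difference learning: regularization and the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that geometric Polyak–Ruppert averaging acts as Tikhonov regularization in linear stochastic approximation with non-symmetric operators, answering a question of Neu and Rosasco (2018). We use this to determine the minimax rate of on-policy value estimation from $n$ independent transitions. For horizon $H=1/(1-\gamma)$ and $d$ features that represent the value function, the optimal squared error is of order $H^3d/n$. No condition on the smallest eigenvalue, on leverage or on Bellman completeness is needed. A one-line variant of TD(0) attains this rate, also in Hilbert spaces, where $d$ becomes an effective dimension. TD(0) itself cannot attain it. For all step sizes and averaging weights its worst-case error is at least of order $H^{7/2}d/n$, and the exponent $7/2$ is exact. The same idea gives the optimal rate $H^3\log|\mathcal F|/n$ for any finite class $\mathcal F$ containing the value function.

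## 1. Introduction

Temporal-difference (TD) learning (Sutton, 1988) is the basic incremental method for estimating a value function. With linear features it converges under on-policy sampling (Tsitsiklis and Van Roy, 1997), and it is commonly combined with iterate averaging (Polyak and Juditsky, 1992).

For least squares, averaging is well understood. Bach and Moulines (2013) obtained a $1/n$ rate that does not involve the smallest eigenvalue of the covariance, and Dieuleveut et al. (2017) gave dimension-free versions. Neu and Rosasco (2018) showed that geometrically decaying weights reproduce ridge regression. They asked whether the same holds for general linear stochastic approximation (Lakshminarayanan and Szepesvári, 2018), and for TD learning in particular.

Most finite-time bounds for TD(0) either decay as $1/\sqrt n$ or depend on the conditioning of the features (Bhandari et al., 2018; Li et al., 2024; Samsonov et al., 2024; Lee and Orabona, 2026). Berthier et al. (2022) studied explicitly regularized kernel TD. Recently, Kobeissi and Berthier (2026) proved a $1/n$ rate for averaged TD(0) that is free of the smallest eigenvalue.

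The dependence on the horizon is a separate difficulty. Bounding the temporal difference by its range leads to an error of order $H^4d/n$, while the standard lower bound is cubic in $H$. Cubic upper bounds are known under extra structure, for example in tabular problems (Azar et al., 2013), or for least-squares TD with uniformly bounded covariance eigenfunctions (Duan et al., 2024). For nonlinear classes, fast rates usually require closure under the Bellman operator. Xie and Jiang (2021) avoid this assumption, in a more general off-policy setting, at a slower rate.

This paper makes four contributions.

1. We give a dimension-free bound for geometrically averaged linear stochastic approximation, with no symmetry or commutativity assumption.
2. We introduce an update that takes the temporal difference of the *features* instead of the values. It has the same mean and cost as TD(0), and with averaging it attains the rate $H^3d/n$.
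3. We show that the corresponding rate for TD(0) is $H^{7/2}d/n$. No deterministic choice of step sizes, averaging weights, momentum or weight decay improves it.
4. We extend the cubic rate to arbitrary function classes, with high probability and under misspecification.

To our knowledge, the rates in items 2–4 are new.

Section 2 describes the setting and the algorithms. Section 3 identifies the limit of the expected average. Section 4 states and discusses the main results, and Section 5 proves the bounds for averaging. The remaining proofs are in the appendices.

**Notation.** Parameters lie in a real separable Hilbert space. We write $(x\otimes y)w=\langle y,w\rangle x$, use $\preccurlyeq$ for the order on self-adjoint operators, and set $\|w\|_M^2=\langle w,Mw\rangle$. A scalar added to an operator stands for that multiple of the identity.

## 2. Preliminaries

Consider a Markov reward process with rewards in $[-1,1]$, stationary distribution $\mu$ and discount $\gamma\in[3/4,1)$. Put $H=1/(1-\gamma)$. A *transition* is a triple $(s,r,s')$, where $s\sim\mu$ and $(r,s')$ is one step of the process from $s$. The value function satisfies $V(s)=\mathbb E[r+\gamma V(s')\mid s]$ and $|V|\le H$. We observe $n$ independent transitions and measure errors in the norm $\|\cdot\|_\mu$ of $L^2(\mu)$.

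Let $\phi$ be a feature map with $\|\phi(s)\|\le R$. Write $f_w=\langle\phi(\cdot),w\rangle$, $\phi=\phi(s)$ and $\phi'=\phi(s')$, and define
$$
\Sigma=\mathbb E[\phi\otimes\phi],\qquad A=\mathbb E[\phi\otimes(\phi-\gamma\phi')],\qquad b=\mathbb E[r\phi],\qquad S=\tfrac12(A+A^*).
$$
We assume that $Aw^*=b$ has a solution with $\|w^*\|\le B$. The error and the effective dimension are
$$
\Delta(w)=\|w-w^*\|_\Sigma^2,\qquad \mathcal N(\nu)=\operatorname{tr}\big[\Sigma(\Sigma+\nu)^{-1}\big].
$$
In dimension $d$ we have $\mathcal N(\nu)\le d$. The problem is *realizable* if $V=f_{w^*}$. In that case $\Delta(w)=\|f_w-V\|_\mu^2$.

Linear stochastic approximation uses i.i.d. square-integrable pairs $(A_t,b_t)$ with mean $(A,b)$:
$$
w_t=w_{t-1}+\eta\,(b_t-A_tw_{t-1}),\qquad w_0=0. \tag{1}
$$
For $\lambda\ge0$, its geometric average is
$$
\widetilde w_n=\sum_{t=0}^{n-1}p_tw_t,\qquad p_t=\frac{(1+\eta\lambda)^{-t}}{\sum_{j=0}^{n-1}(1+\eta\lambda)^{-j}}. \tag{2}
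$$
We compare TD(0) with what we call the *feature-difference* (FD) update:
$$
\begin{aligned}
\text{TD(0):}\quad& w_t=w_{t-1}+\eta\big(r_t\phi_t-\langle\phi_t-\gamma\phi_t',w_{t-1}\rangle\,\phi_t\big),\\
\text{FD:}\quad& w_t=w_{t-1}+\eta\big(r_t\phi_t-\langle\phi_t',w_{t-1}\rangle\,(\phi_t'-\gamma\phi_t)\big).
\end{aligned}
$$
Their random operators differ by $\phi_t\otimes\phi_t-\phi_t'\otimes\phi_t'$, which has mean zero by stationarity. Both are therefore instances of (1) with the same $(A,b)$.

For functions $f,u\in L^2(\mu)$, abbreviate $u=u(s)$ and $u'=u(s')$, and likewise for $f$. Stationarity gives two expressions for one bilinear form:
$$
a(f,u):=\mathbb E[u\,(f-\gamma f')]=\mathbb E[f'\,(u'-\gamma u)]. \tag{3}
$$
Let $\mathcal E(u)=a(u,u)$. Then $a(V,u)=\mathbb E[ru]$ and $\|v\|_S^2=\mathcal E(f_v)$.

**Lemma 1.** *We have $\mathcal E(u)=(1-\gamma)\|u\|_\mu^2+\frac\gamma2\mathbb E(u-u')^2$, and*
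$$
\|u\|_\mu^2\le H\mathcal E(u),\qquad \mathbb E(u-\gamma u')^2=\mathbb E(u'-\gamma u)^2\le2\mathcal E(u).
$$
*Moreover, if $|f|\le M$, then*
$$
\mathbb E\big(ru-f'(u'-\gamma u)\big)^2\le(2H+4M^2)\,\mathcal E(u). \tag{4}
$$

*Proof.* Expand the squares using $\mathbb Eu^2=\mathbb Eu'^2$. This gives the formula for $\mathcal E$, and shows that both second moments equal $2\mathcal E(u)-(1-\gamma^2)\|u\|_\mu^2$. For (4), apply $(x+y)^2\le2x^2+2y^2$. ∎

The Dirichlet form in $\mathcal E$ was used for TD learning by Ollivier (2018) and by Liu and Olshevsky (2021). Moving the transition operator onto the test function, as in (3), is familiar from stationary density-ratio estimation (Liu et al., 2018). Here it serves to reduce variance.

## 3. The expected average solves a Tikhonov-regularized equation

The least-squares identity of Neu and Rosasco does not need symmetry.

**Proposition 2.** *If $\|I-\eta A\|\le1$ and $\lambda>0$, then $\lim_{n\to\infty}\mathbb E\widetilde w_n=(A+\lambda)^{-1}b$.*

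*Proof.* The means satisfy $\mathbb Ew_t=(I-\eta A)\mathbb Ew_{t-1}+\eta b$, so they grow at most linearly. With $q=(1+\eta\lambda)^{-1}$, the limit therefore exists and equals $x=(1-q)\sum_{t\ge0}q^t\,\mathbb Ew_t$. Shifting the index gives $x=q[(I-\eta A)x+\eta b]$, that is, $(A+\lambda)x=b$. The hypothesis implies $S\succcurlyeq0$, so $A+\lambda$ is coercive and hence invertible. ∎

For both TD(0) and FD, this limit is the population version of ridge-regularized least-squares TD. The two updates differ only in their noise.

## 4. Main results: finite-time guarantees and lower bounds

The first theorem concerns any recursion of the form (1). Here $\Sigma$ may be any positive semidefinite trace-class operator. We call the noise *$\sigma$-bounded at $w$* if
$$
\mathbb E\big[(b_t-A_tw)\otimes(b_t-A_tw)\big]\preccurlyeq\sigma^2S .
$$

**Assumption 1.** There are $h,L>0$ with $\Sigma\preccurlyeq hS$ and $\mathbb E[A_tA_t^*]\preccurlyeq LS$.

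**Assumption 2.** At least one of the following holds.

- (a) The noise is $\sigma$-bounded at $w^*$, and $\mathbb E[A_t^*A_t]\preccurlyeq S/\eta$.
- (b) The noise is $\sigma$-bounded at every mean iterate $\mathbb Ew_t$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\eta\le1/L$ and $\lambda\ge0$. Put $\rho=\lambda+1/(\eta n)$, and let $\lambda_0\ge0$ be the bottom of the spectrum of $S$. Then*
$$
\mathbb E\Delta(\widetilde w_n)\le\frac{32h\rho^2B^2}{\rho+\lambda_0}+12\Big(\eta\lambda+\frac1n\Big)\sigma^2h\,\mathcal N(h\rho).
$$
*In particular, for $\lambda=1/(\eta n)$ and $\nu=2h/(\eta n)$,*
$$
\mathbb E\Delta(\widetilde w_n)\le32\nu B^2+\frac{24\sigma^2h\,\mathcal N(\nu)}n. \tag{5}
$$

Applied to the FD update, this gives our main upper bound.

**Theorem 4.** *Run FD with $\lambda=1/(\eta n)$, and put $\nu=2H/(\eta n)$. Then*
$$
\mathbb E\Delta(\widetilde w_n)\le32\nu B^2+\frac{24H(2H+4M^2)\,\mathcal N(\nu)}n
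$$
*in each of the following cases:*

- *(a) $\eta\le1/(4HR^2)$ and $M=\|f_{w^*}\|_\infty$;*
- *(b) $\eta\le1/(2R^2)$ and $M=\sup_t\|f_{\mathbb Ew_t}\|_\infty$, which is at most $2RB$.*

*In particular, for a realizable problem and any $\nu\ge8H^2R^2/n$, the step size $\eta=2H/(\nu n)$ gives*
$$
\mathbb E\|f_{\widetilde w_n}-V\|_\mu^2\le32\nu B^2+\frac{144H^3\mathcal N(\nu)}n. \tag{6}
$$

Let $\mathcal C_d$ be the class of realizable problems in $\mathbb R^d$ with $R=1$ and $B=3H$. By case (b), FD with $\eta=1/2$ has error $O(H^3d/n)$ throughout $\mathcal C_d$, for every $n$.

Our lower bound for TD(0) covers a large family of methods. On a finite problem, call $\widehat w$ a *TD estimator* if there is a polynomial $q$ such that
$$
\mathbb E_Q\widehat w=q(A_Q)\,b_Q
$$
whenever the triples $(s,r,s')$ are i.i.d. from a law $Q$, stationary or not. Here $A_Q=\mathbb E_Q[\phi\otimes(\phi-\gamma\phi')]$ and $b_Q=\mathbb E_Q[r\phi]$.

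By induction on $t$, every deterministic linear combination of one-pass TD(0) iterates started at zero is a TD estimator. This remains true with any deterministic step sizes, momentum, weight decay and mini-batch sizes. These parameters may be tuned with full knowledge of the problem.

**Theorem 5.** *Let $d\ge2$.*

*(a) There are $2^{d-1}$ realizable problems in $\mathbb R^d$, with common states, features and $\mu$, such that every estimator $\widehat V$ satisfies*
$$
\mathbb E\|\widehat V-V\|_\mu^2\ge\frac1{324}\min\Big\{H^2,\frac{H^3(d-1)}n\Big\}
$$
*on one of them. They belong to $\mathcal C_d$ if $n\ge Hd^2$.*

*(b) If $n\ge H^3d^2$, there is a problem in $\mathcal C_d$ on which every TD estimator satisfies*
$$
\mathbb E\Delta(\widehat w)\ge\frac{H^{7/2}(d-1)}{5184\,n}.
$$

*(c) On every realizable problem, TD(0) with the parameters of (6) satisfies*
$$
\mathbb E\Delta(\widetilde w_n)\le32\nu B^2+\frac{168H^{7/2}\mathcal N(\nu)}n .
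$$

Thus for $n\ge H^3d^2$ the minimax risk over $\mathcal C_d$ is $\Theta(H^3d/n)$, and FD attains it. If also $d\ge\sqrt H$, the best worst-case risk among TD estimators is $\Theta(H^{7/2}d/n)$, by (b) and by (c) with $\nu=8H^2/n$.

Part (a) adapts the construction of Azar et al. (2013). We include it because FD exploits stationarity, so the lower bound must hold when $\mu$ is stationary and known.

The cubic rate does not depend on linearity. Let $\mathcal F$ be a countable class of functions bounded by $H$, with a prior $\pi$. Define recursively
$$
\pi_t(g)\propto\pi(g)\exp\Big(-\frac1{12H^2}\sum_{i<t}\ell_i(g)\Big),\qquad F_t=\sum_{g\in\mathcal F}\pi_t(g)\,g,
$$
where, with $u=g-F_t$,
$$
\ell_t(g)=\frac{g(s_t')+F_t(s_t')}2\,\big(u(s_t')-\gamma u(s_t)\big)-r_tu(s_t).
$$
The output is the iterate average $\bar F=\frac1n\sum_{t=1}^nF_t$.

**Theorem 6.** *For every $g\in\mathcal F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
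$$
\|\bar F-V\|_\mu^2\le33H\,\|g-V\|_\mu^2+\frac{960H^3}n\log\frac2{\delta\,\pi(g)} .
$$

For a finite class containing $V$, the uniform prior gives $O(H^3\log(|\mathcal F|/\delta)/n)$. The value functions in Theorem 5(a) show that the order $H^3\log|\mathcal F|/n$ is optimal. The factor $H$ on the approximation error has the same order as the classical factor $1/(1-\gamma^2)$ for linear TD. The exponential-moment argument follows the aggregation literature (Juditsky et al., 2008; Audibert, 2009), and the new ingredient is the loss $\ell_t$.

### 4.1 Discussion

**Why does TD(0) lose $\sqrt H$?** The hard directions are functions $u$ that change slowly along the chain, so that $\mathcal E(u)\approx\|u\|_\mu^2/H$. The noise of FD in such a direction is small by (4), because the large factor $V$ multiplies a difference of $u$. The noise of TD(0) is $u$ times a difference of $V$, and it can be concentrated where $u$ is large. A tent function of width $\sqrt H$ is slow enough to be hard, and the value can jump by order $H$ at its peak. Appendix A shows that least-squares TD has the same asymptotic loss on this example.

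**Optimal rates in Hilbert spaces.** Suppose $R=1$, $B\ge2H$, and the $j$-th eigenvalue of $\Sigma$ is at most $j^{-\alpha}$ for some $\alpha>1$. Then $\mathcal N(\nu)=O_\alpha(\nu^{-1/\alpha})$. For large $n$, optimizing (6) gives the rate
$$
B^{2/(\alpha+1)}\,(H^3/n)^{\alpha/(\alpha+1)} .
$$
Appendix D shows that this is minimax optimal in $B$, $H$ and $n$. No bound on the eigenfunctions is used.

**Large parameter norms.** In finite dimension with $\Sigma$ invertible, $\lambda_0$ is positive. For fixed $\eta\le1/(4HR^2)$ and $\lambda=1/(\eta n)$, the first term in Theorem 3 is then $O(n^{-2})$. Hence FD satisfies $\limsup_n n\,\mathbb E\Delta(\widetilde w_n)\le144H^3d$ on every such realizable problem, whatever the value of $B$.

**Comparison with Neu and Rosasco (2018).** For least squares $S=\Sigma$, and Assumptions 1 and 2(a) reduce to their moment assumptions. Theorem 3 has the same variance factor $\eta\lambda+1/n$ as their bound. Their bound is finer in that self-adjoint case, since it involves squared resolvents.

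**A single trajectory.** Isolated transitions do not allow multi-step returns to be formed, which is the difficulty FD overcomes. Along a trajectory such returns are available. Theorem 3 then gives the cubic rate with no mixing time in the variance term. Let $\beta(K)$ be the expected total variation distance between $\mu$ and the law of the chain $K$ steps after $s\sim\mu$.

**Proposition 7.** *Consider a realizable problem and a stationary trajectory of length $n=3KN$, where $K\ge\lceil H\rceil$. For every $\nu\ge96KR^2/n$, the geometrically averaged block method of Appendix E satisfies*
$$
\mathbb E\|\widehat V-V\|_\mu^2\le32\nu B^2+\frac{1152H^3\mathcal N(\nu)}n+4H^2N\beta(K).
$$

**Limitations and open questions.** All results on policy evaluation are on-policy, and FD is in general biased when $s$ and $s'$ have different laws. The linear bounds hold in expectation. We do not know whether the restriction $\nu\ge8H^2R^2/n$ in (6) can be relaxed when $RB\gg H$. The method of Theorem 6 takes time proportional to $|\mathcal F|$ per step, and an efficient version for large nonlinear classes remains open.

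## 5. The proofs of Theorems 3 and 4

The operators $A$, $S$ and $\Sigma$ need not commute, so we cannot diagonalize them. We instead apply $A+\rho$ to the average and sum by parts, as in Polyak and Juditsky (1992). The boundary terms are controlled by a uniform covariance bound of the kind used by Bach and Moulines (2013). A tilde always denotes the average (2).

**Lemma 8.** *We have $\sum_tp_t^2\le p_0\le\eta\rho$. If $x_t=(I-\eta A)x_{t-1}+\eta\zeta_t$, then*
$$
(A+\rho)\widetilde x=\rho\widetilde x+\frac{p_0}\eta(x_0-\check x)+\sum_{t=0}^{n-1}p_t\zeta_{t+1},
$$
*where $\check x$ is a convex combination of $x_1,\dots,x_n$ with deterministic weights.*

*Proof.* The weights are nonincreasing and sum to one, so $\sum_tp_t^2\le p_0$. If $\lambda=0$, then $p_0=1/n$. Otherwise, the inequality $(1+\eta\lambda)^n\ge1+n\eta\lambda$ gives
$$
p_0\le\frac{\eta\lambda}{1-(1+n\eta\lambda)^{-1}}=\eta\lambda+\frac1n .
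$$
Now multiply $Ax_t=(x_t-x_{t+1})/\eta+\zeta_{t+1}$ by $p_t$ and sum over $t$. With $p_n=0$, this gives the identity for $\check x=\sum_{t=1}^n(p_{t-1}-p_t)x_t/p_0$. ∎

The next lemma treats the process driven by noise alone.

**Lemma 9.** *Let Assumption 1 hold and $\eta\le1/L$. Let $x_0=0$ and $x_t=(I-\eta A_t)x_{t-1}+\eta\xi_t$. Suppose each $\xi_t$ is a centered function of $(A_t,b_t)$ with $\mathbb E[\xi_t\otimes\xi_t]\preccurlyeq\sigma^2S$. Then*
$$
\mathbb E[\widetilde x\otimes\widetilde x]\preccurlyeq6\eta\rho\sigma^2(S+\rho)^{-1},\qquad 
\mathbb E\|\widetilde x\|_\Sigma^2\le6\eta\rho\sigma^2h\,\mathcal N(h\rho).
$$

*Proof.* Put $C_t=\mathbb E[x_t\otimes x_t]$. Since $x_{t-1}$ is centered and independent of $(A_t,\xi_t)$,
$$
C_t=\mathbb E[(I-\eta A_t)C_{t-1}(I-\eta A_t)^*]+\eta^2\,\mathbb E[\xi_t\otimes\xi_t].
$$
Assumption 1 gives $\mathbb E[(I-\eta A_t)(I-\eta A_t)^*]\preccurlyeq I-\eta S$. By induction, $C_t\preccurlyeq\eta\sigma^2I$ for all $t$.

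Lemma 8 applies with the martingale differences $\zeta_t=\xi_t-(A_t-A)x_{t-1}$. For a fixed vector $v$ the cross term again vanishes, so
$$
\mathbb E\langle v,\zeta_t\rangle^2\le\sigma^2\|v\|_S^2+\eta\sigma^2\,\mathbb E\|A_t^*v\|^2\le2\sigma^2\|v\|_S^2 .
$$
Lemma 8, followed by the Minkowski and Cauchy–Schwarz inequalities, gives
$$
\mathbb E\langle v,(A+\rho)\widetilde x\rangle^2\le\Big(2\rho\sigma\sqrt\eta\,\|v\|+\sigma\sqrt{2\eta\rho}\,\|v\|_S\Big)^2\le6\eta\rho\sigma^2\|v\|_{S+\rho}^2 .
$$
Given $y$, take $v=(A^*+\rho)^{-1}y$. Then
$$
\|v\|_{S+\rho}^2=\langle v,y\rangle\le\|v\|_{S+\rho}\|y\|_{(S+\rho)^{-1}},
$$
which proves the operator bound. Finally, $S\succcurlyeq\Sigma/h$ implies $(S+\rho)^{-1}\preccurlyeq h(\Sigma+h\rho)^{-1}$. Taking the trace against $\Sigma$ gives the second claim. ∎

We turn to the process without additive noise.

**Lemma 10.** *Suppose $\Sigma\preccurlyeq hS$ and $\mathbb E[A_t^*A_t]\preccurlyeq S/\eta$. Let $y_0=-w^*$ and $y_t=(I-\eta A_t)y_{t-1}$. Then $\mathbb E\|y_t\|^2\le B^2$ and*
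$$
\mathbb E\|\widetilde y\|_\Sigma^2\le\frac{16h\rho^2B^2}{\rho+\lambda_0}.
$$

*Proof.* Expanding the square gives $\mathbb E\|y_t\|^2\le\mathbb E\|y_{t-1}\|^2-\eta\,\mathbb E\|y_{t-1}\|_S^2$. Hence $\mathbb E\|y_t\|^2\le B^2$ and $\sum_t\mathbb E\|y_t\|_S^2\le B^2/\eta$.

The martingale differences $\zeta_t=-(A_t-A)y_{t-1}$ satisfy $\mathbb E\|\zeta_t\|^2\le\mathbb E\|y_{t-1}\|_S^2/\eta$. Therefore
$$
\mathbb E\Big\|\sum_tp_t\zeta_{t+1}\Big\|^2\le\frac{p_0^2B^2}{\eta^2}\le\rho^2B^2 .
$$
By Lemma 8 and the Minkowski inequality, $\mathbb E\|(A+\rho)\widetilde y\|^2\le(4\rho B)^2$. For any vector $y$,
$$
\|y\|_{S+\rho}^2=\langle y,(A+\rho)y\rangle\le\frac{\|y\|_{S+\rho}\,\|(A+\rho)y\|}{\sqrt{\rho+\lambda_0}} .
$$
Combining these two bounds with $\Sigma\preccurlyeq hS$ proves the claim. ∎

**Proof of Theorem 3.** Under Assumption 2(a), we have $w_t-w^*=x_t+y_t$. Here $x_t$ is the process of Lemma 9 with $\xi_t=b_t-A_tw^*$, and $y_t$ is the process of Lemma 10.

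Under Assumption 2(b), take $x_t=w_t-\mathbb Ew_t$ and $y_t=\mathbb Ew_t-w^*$. Lemma 9 applies with $\xi_t$ equal to $b_t-A_t\mathbb Ew_{t-1}$ minus its mean. Lemma 10 applies with $A_t$ replaced by $A$, provided $A^*A\preccurlyeq S/\eta$. To check this, note that Jensen's inequality gives $AA^*\preccurlyeq S/\eta$, and
$$
AA^*\preccurlyeq S/\eta\iff\|I-2\eta A^*\|\le1\iff\|I-2\eta A\|\le1\iff A^*A\preccurlyeq S/\eta .
$$

In both cases $\Delta(\widetilde w_n)\le2\|\widetilde x\|_\Sigma^2+2\|\widetilde y\|_\Sigma^2$, and the two lemmas give the result. ∎

**Proof of Theorem 4.** For FD we have $A_t=(\phi_t'-\gamma\phi_t)\otimes\phi_t'$. Fix $v$ and put $u=f_v$. Lemma 1 gives $\Sigma\preccurlyeq HS$ and
$$
\mathbb E\|A_t^*v\|^2\le R^2\,\mathbb E(u'-\gamma u)^2\le2R^2\|v\|_S^2,\qquad 
\mathbb E\|A_tv\|^2\le4R^2\|u\|_\mu^2\le4HR^2\|v\|_S^2 .
$$
Also $\langle v,b_t-A_tw\rangle=ru-f_w'(u'-\gamma u)$. By (4), the noise is $\sigma$-bounded with $\sigma^2=2H+4M^2$ at every $w$ with $|f_w|\le M$.

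Now apply (5) with $h=H$ and $L=2R^2$. In case (b), the proof of Theorem 3 shows that $\|\mathbb Ew_t-w^*\|\le B$, so $M\le2RB$. In the realizable case, (a) holds with $M\le H$. Then $\sigma^2\le6H^2$, which gives (6). ∎

## Appendix A. The proof of Theorem 5(b)

Put $k=d-1$ and $m=\lfloor\sqrt H\rfloor$. Since $H\ge4$,
$$
m\ge2,\qquad m\ge\tfrac23\sqrt H,\qquad 2m\le H,\qquad \gamma^m\ge1-m/H\ge\tfrac12 .
$$

**The chain.** From a start state, the chain enters one of $k$ corridors, chosen uniformly. It moves through positions $1,\dots,2m-1$ of that corridor, one per step. On the step from position $m$ to $m+1$ it draws a fair sign $\varepsilon$, which becomes part of the state. After the corridor it enters one of two holding states, according to $\varepsilon$. At each step it stays there with probability $\gamma$, and otherwise returns to the start.

A cycle has mean length $2m+H$. The holding states therefore have total mass at least $1/2$, and each position of each corridor has mass
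$$
\omega=\frac1{k(2m+H)}\in\Big[\frac1{2kH},\frac1{kH}\Big].
$$

**Rewards.** Let $V_0$ be the value function of the reward that equals $\varepsilon$ in the holding states and zero elsewhere. By symmetry, $V_0$ vanishes at states without a sign. In the holding states it equals $\varepsilon v_0$, where $v_0=1/(1-\gamma^2)\in[H/2,4H/7]$. At position $m+1$ it equals $\varepsilon\gamma^{m-1}v_0$.

Let $u_j$ equal $\min(i,2m-i)$ at position $i$ of corridor $j$, and zero outside that corridor. Then $\|u_j\|_\mu^2=\omega m(2m^2+1)/3$ and $\mathbb E(u_j-u_j')^2=2m\omega$. By Lemma 1,
$$
\|u_j\|_\mu^2\ge\tfrac23\omega m^3,\qquad \mathcal E(u_j)\le\omega m^3/H+\omega m\le2\omega m. \tag{7}
$$
Put $u=\sum_ju_j$ and $\theta=\sqrt{H^3k/(4n)}\le1/2$, and add $\theta(u-\gamma u')$ to the reward. This term depends only on $s$, vanishes in the holding states, and is at most $3/4$ in absolute value. So $|r|\le1$ and $V=V_0+\theta u$.

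**Features.** Use the coordinates $\phi^{(0)}=V_0/H$ and $\phi^{(j)}=u_j/(7m)$ for $1\le j\le k$. Then $\|\phi\|\le1$, $w_0^*=H$ and $w_j^*=7m\theta$. Since $n\ge H^3k^2$, we have $\|w^*\|^2\le H^2+49H/4\le9H^2$. The problem therefore lies in $\mathcal C_d$.

Reversing the sign $\varepsilon$ preserves the chain, negates $\phi^{(0)}$ and fixes the other coordinates. Distinct corridors are never adjacent. Hence $A$ and $\Sigma$ are diagonal, with entries that are the same for all $j\ge1$. By (7) and Lemma 1,
$$
\Sigma_{jj}\ge\frac{2\omega m}{147},\qquad A_{jj}\le\frac{2\omega}{49m}\le\frac1{49H},\qquad \Sigma_{00}\ge\frac18,\qquad A_{00}\ge\frac1{8H}\ge6A_{jj}. \tag{8}
$$

**Bias.** A TD estimator has $\mathbb E\widehat w_i=q(A_{ii})A_{ii}w_i^*$ for every coordinate $i$. If $q(A_{00})A_{00}>3/2$, then
$$
\mathbb E\Delta(\widehat w)\ge\frac{H^2}{32}\ge\frac{H^2m^3k}{32n}.
$$
If $q(A_{jj})A_{jj}<1/2$ for $j\ge1$, then
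$$
\mathbb E\Delta(\widehat w)\ge\frac{\theta^2}4\sum_j\|u_j\|_\mu^2\ge\frac{\theta^2m^3}{12H}=\frac{H^2m^3k}{48n}.
$$

**Variance.** In the remaining case, (8) gives $q(A_{jj})-q(A_{00})\ge1/(4A_{jj})$. We use the Cramér–Rao argument.

Fix $j\ge1$. Let $\chi$ equal the drawn sign on transitions from position $m$ of corridor $j$, and zero on all other transitions. Then $\mathbb E\chi=0$ and $\mathbb E\chi^2=\omega$. For $|\tau|<1$, let $Q_\tau$ have density $1+\tau\chi$ with respect to the law of a transition. Then $b_{Q_\tau}=b$ and
$$
A_{Q_\tau}=A-\tau\kappa\,e_j\otimes e_0,\qquad \kappa=\frac{\omega\gamma^mv_0}{7H}\ge\frac\omega{28},
$$
where the $e_i$ are the coordinate vectors.

The off-diagonal entry of a polynomial of a triangular $2\times2$ matrix is a divided difference times the original entry. Since $\langle b,e_0\rangle=HA_{00}$, we obtain
$$
\frac d{d\tau}\mathbb E_{Q_\tau}\widehat w_j=\kappa HA_{00}\,\frac{q(A_{jj})-q(A_{00})}{A_{00}-A_{jj}}\ge\frac{\kappa H}{4A_{jj}} .
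$$
At $\tau=0$ this derivative also equals $\mathbb E[\widehat w_j\sum_{t=1}^n\chi_t]$, which is at most $\sqrt{n\omega\operatorname{Var}\widehat w_j}$. By (8),
$$
\Sigma_{jj}\operatorname{Var}\widehat w_j\ge\frac{\Sigma_{jj}\kappa^2H^2}{16\,n\omega A_{jj}^2}\ge\frac{H^2m^3}{1536\,n}.
$$
Summing over $j$ shows that in all three cases $\mathbb E\Delta(\widehat w)\ge H^2m^3k/(1536n)$. The claim follows from $m^3\ge\frac8{27}H^{3/2}$. ∎

**Least-squares TD.** Its asymptotic covariance is $A^{-1}\Gamma(A^*)^{-1}$, where $\Gamma=\mathbb E[(r+\gamma V'-V)^2\,\phi\otimes\phi]$. In this example $\Gamma_{jj}=\omega\gamma^{2m}v_0^2/49$. By (8), the trace of this covariance against $\Sigma$ is at least $H^2m^3k/96$.

## Appendix B. The proof of Theorem 5(c)

For TD(0) we have $A_t=\phi_t\otimes(\phi_t-\gamma\phi_t')$. Lemma 1 gives $\mathbb E[A_t^*A_t]\preccurlyeq2R^2S$ and $\mathbb E[A_tA_t^*]\preccurlyeq4HR^2S$.

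The noise at $w^*$ is $D\phi$, where $D=r+\gamma V'-V$. By the Bellman equation,
$$
\mathbb E[D^2\mid s]=\mathbb E[(r+\gamma V')^2\mid s]-V^2\le\mathbb E[V'^2\mid s]-V^2+3H .
$$
Let $u=f_v$. Stationarity gives $\mathbb E[u^2V^2]=\mathbb E[u'^2V'^2]$, so
$$
\mathbb E[u^2D^2]\le\mathbb E[(u^2-u'^2)V'^2]+3H\|u\|_\mu^2\le2H^2\|u\|_\mu\sqrt{\mathbb E(u-u')^2}+3H\|u\|_\mu^2 .
$$
By Lemma 1, $\mathbb E(u-u')^2\le4\mathcal E(u)$ and $\|u\|_\mu^2\le H\mathcal E(u)$. Hence $\mathbb E[u^2D^2]\le7H^{5/2}\mathcal E(u)$. Now apply (5) with $h=H$, $L=4HR^2$ and $\sigma^2=7H^{5/2}$. ∎

## Appendix C. The proof of Theorem 6

Let $\mathbb E_t$ denote expectation given the first $t-1$ transitions, and put $u_t=g-F_t$. We have $|\ell_t(g)|\le6H^2$, and (4) gives $\mathbb E_t\ell_t(g)^2\le6H^2\mathcal E(u_t)$. By (3) and the identity $a(V,u)=\mathbb E[ru]$,
$$
\mathbb E_t\ell_t(g)=a(F_t-V,u_t)+\tfrac12\mathcal E(u_t)=a(g-V,u_t)-\tfrac12\mathcal E(u_t). \tag{9}
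$$
We use each expression once, together with the bound $e^x\le1+x+x^2$ for $|x|\le1$.

**A lower bound on the cumulative loss.** The first expression gives
$$
\mathbb E_t\exp\Big(-\frac{\ell_t(g)}{12H^2}\Big)\le1-\frac{a(F_t-V,u_t)}{12H^2}.
$$
The right side averages to one under $g\sim\pi_t$, because $u_t$ averages to zero. Hence $\sum_g\pi(g)\exp(-\sum_{i\le t}\ell_i(g)/(12H^2))$ is a supermartingale starting at one. By Markov's inequality, with probability at least $1-\delta/2$,
$$
-\sum_{t=1}^n\ell_t(g)\le12H^2\log\frac2{\delta\pi(g)}. \tag{10}
$$

**An upper bound on the cumulative loss.** Put $\epsilon=\|g-V\|_\mu$. By (3) and Lemma 1,
$$
a(g-V,u_t)\le\epsilon\sqrt{2\mathcal E(u_t)}\le2\epsilon^2+\tfrac14\mathcal E(u_t).
$$
The second expression in (9) now gives
$$
\mathbb E_t\exp\Big(\frac{\ell_t(g)}{48H^2}\Big)\le\exp\Big(\frac{2\epsilon^2-\mathcal E(u_t)/8}{48H^2}\Big).
$$
By the same supermartingale argument, with probability at least $1-\delta/2$,
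$$
\sum_{t=1}^n\ell_t(g)\le2n\epsilon^2-\frac18\sum_{t=1}^n\mathcal E(u_t)+48H^2\log\frac2\delta. \tag{11}
$$

**Conclusion.** Adding (10) and (11) and using the convexity of $\mathcal E$,
$$
\mathcal E(g-\bar F)\le16\epsilon^2+\frac{480H^2}n\log\frac2{\delta\pi(g)} .
$$
The theorem follows from $\|\bar F-V\|_\mu^2\le2\epsilon^2+2H\mathcal E(g-\bar F)$. ∎

## Appendix D. The proof of Theorem 5(a)

Put $k=d-1$ and $\theta=\frac12\min\{1,\sqrt{kH/n}\}$. The states are the pairs $(j,\varepsilon)$ with $0\le j\le k$ and $\varepsilon=\pm1$. The problems are indexed by $(\theta_j)\in\{\pm\theta\}^k$. The reward is $\varepsilon$ at $(0,\varepsilon)$ and zero elsewhere.

Every state is repeated with probability $\gamma$. Otherwise:

- $(0,\varepsilon)$ moves to a uniformly chosen state with $j\ge1$;
- $(j,\varepsilon)$ with $j\ge1$ moves to $(0,\pm\varepsilon)$ with probability $(1\pm\theta_j)/2$.

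In all these problems, $\mu(0,\varepsilon)=1/4$ and $\mu(j,\varepsilon)=1/(4k)$ for $j\ge1$. The values are
$$
V(0,\varepsilon)=\frac{\varepsilon H}{1+\gamma},\qquad V(j,\varepsilon)=\varepsilon\theta_jH\,\frac\gamma{(1+\gamma)^2},\qquad \frac29\le\frac\gamma{(1+\gamma)^2}\le\frac14 .
$$

Changing the sign of one $\theta_j$ changes the law of the sample by a Kullback–Leibler divergence of
$$
\frac n{2kH}\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{3n\theta^2}{2kH}\le\frac38 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. So the squared error at $(j,\varepsilon)$, averaged over the two signs of $\theta_j$, is at least $V(j,\varepsilon)^2/2$. Averaging over all sign vectors and summing against $\mu$ gives a risk of at least $\theta^2H^2/81$, which is the stated bound.

The features $\phi(j,\varepsilon)=\varepsilon e_j$ make the problems realizable, with $R=1$ and $\|w^*\|^2\le H^2+H^3k^2/(64n)$. They therefore lie in $\mathcal C_d$ when $n\ge Hd^2$. ∎

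**Polynomial spectra.** Multiply the feature coordinates $j\ge1$ by $\sqrt{k(k+1)^{-\alpha}}\le1$. The nonzero eigenvalues of $\Sigma$ become $1/2$, once, and $(k+1)^{-\alpha}/2$, with multiplicity $k$. Also
$$
\|w^*\|^2\le H^2+\frac{H^3(k+1)^{\alpha+1}}{64n}.
$$
For $B\ge2H$ and large $n$, choose $k+1=\lfloor(nB^2/H^3)^{1/(\alpha+1)}\rfloor$. Then $\|w^*\|\le B$, and the lower bound $H^3k/(324n)$ matches the rate in Section 4.1.

## Appendix E. The proof of Proposition 7

Write the trajectory as $s_0,r_0,s_1,\dots$, and put $\phi_t=\phi(s_t)$ and $m=\lceil H\rceil$. For $1\le i\le N$, let $T_i$ be the $K$ consecutive times starting at $3K(i-1)$. Define
$$
A_i=\frac1K\sum_{t\in T_i}\phi_t\otimes(\phi_t-\gamma^m\phi_{t+m}),\qquad b_i=\frac1K\sum_{t\in T_i}\phi_t\sum_{j=0}^{m-1}\gamma^jr_{t+j}.
$$
Run (1) and (2) on these $N$ pairs with $\eta=4/(\nu N)\le1/(8R^2)$ and $\lambda=1/(\eta N)$. Let $\widehat V$ be $f_{\widetilde w_N}$ clipped to $[-H,H]$.

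The trajectory segments used by successive pairs are at least $K$ steps apart. By the Markov property, their joint law is within total variation distance $N\beta(K)$ of the product of their marginals. This is the usual blocking argument (Yu, 1994). The clipped error is at most $4H^2$, so we may treat the pairs as independent at an additive cost of $4H^2N\beta(K)$.

Let $S$ now be the symmetric part of $\mathbb EA_i$. The computations of Lemma 1 apply to the pair $(s_0,s_m)$ with discount $\gamma^m\le1/2$. Together with Jensen's inequality, they give
$$
\Sigma\preccurlyeq2S,\qquad \mathbb E[A_iA_i^*]\preccurlyeq8R^2S,\qquad \mathbb E[A_i^*A_i]\preccurlyeq2R^2S .
$$

The noise at $w^*$ is $K^{-1}\sum_{t\in T_i}D_t\phi_t$, where
$$
D_t=\sum_{j=0}^{m-1}\gamma^jr_{t+j}+\gamma^mV(s_{t+m})-V(s_t).
$$
Given the history up to $s_t$, the variable $D_t$ is centered and has variance at most $H^2$. Terms whose indices differ by at least $m$ are therefore uncorrelated. Hence the noise covariance is at most
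$$
\frac{2mH^2}K\,\Sigma\preccurlyeq\frac{8H^3}K\,S .
$$
Apply (5) with $N$ samples, $h=2$, $L=8R^2$ and $\sigma^2=8H^3/K$. Clipping does not increase the error, so the proposition follows. ∎
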